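# Convergence rates of cyclical projections in context-specific graphical log-linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-specific graphical log-linear models can be fitted by imposing their independence restrictions one at a time, each in closed form. The existing convergence theorem for this procedure gives no rate and does not extend to tables with empty cells. Here we prove that, with suitably chosen projections, the procedure converges geometrically to the maximum likelihood estimate for every table and every order that keeps returning to all restrictions. For $n$ observations in $M$ cells, the number of sweeps is bounded by an explicit polynomial in $n$ times $1+\log(1/\epsilon)$. We also introduce a nested order that attains accuracy $\epsilon$ with $n^{2^{O(M^2)}}+n^{2^{O(M)}}\log(1/\epsilon)$ projections. There are models for which every order needs $n^{2^{\Omega(M)}}$ projections, and models for which a poor order needs a doubly exponential power of $n$.

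## 1 Introduction

Graphical log-linear models describe a contingency table through conditional independencies (Lauritzen, 1996). Several extensions allow an independence to hold only in particular contexts, among them context-specific interaction models (Højsgaard, 2004) and stratified graphical models, or SGMs (Nyman et al., 2014a).

Building on Rudas (1998), Nyman et al. (2014b) proposed to fit an SGM by cycling through maximum likelihood (ML) projections onto its individual restrictions. Their Theorem 4 states that the iterates converge to the ML estimate, without a rate. The proof ends with the compactness argument of Csiszár (1975), which in this setting does not exclude limit points that vanish in an observed cell. If the table has empty cells, the statement itself needs a correction, as Section 2 shows.

The general theory of Bregman projections does not settle the matter. Kostic and Salzo (2021) obtain linear rates for greedy and random orders when the conjugate of the generating function has an open domain. Here the conjugate is the negative entropy, whose domain is closed. The same boundary problem arises when ML estimates are computed by chemical reaction networks (Gopalkrishnan, 2015; Henriksson et al., 2024). For the differential equations of such networks it has been addressed by Craciun (2026), OpenAI (2026) and Lv et al. (2026). These are the closest results known to us. They concern positive trajectories in continuous time and do not give iteration bounds.

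We prove geometric convergence with explicit bounds, for arbitrary finite variables, arbitrary patterns of zeros and sweeps of unrestricted length. We also determine how the cost depends on the sample size. For $d$ binary variables, the worst-case cost of reaching a small fixed accuracy is $n^{2^{2^{\Theta(d)}}}$ projections under the best order, and $n^{2^{2^{2^{\Theta(d)}}}}$ sweeps under the worst. To keep the iterates away from the boundary we use a minimum of affine functions, an idea taken from OpenAI (2026).

Section 2 expresses an SGM through rank restrictions, and Section 3 identifies the ML estimate. Section 4 contains the main theorem and the nested order. Section 5 gives the lower bounds, and Section 6 concludes. Two longer proofs are placed in the appendices.

## 2 Stratified graphical models

Let the finite variables $X_\Delta$ have $M\ge4$ joint outcomes, called cells. A stratified graph (SG) consists of a chordal graph $G$ on $\Delta$ and a collection of statements
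$$X_\delta\perp X_\gamma\mid X_L=x_L,$$
where $\{\delta,\gamma\}$ is an edge and $L$ is the set of common neighbors of $\delta$ and $\gamma$. The SGM consists of all distributions, positive or not, that satisfy these statements and the global Markov property of $G$. For a chordal graph the latter is equivalent to factorization over the cliques (Lauritzen, 1996). We set $0/0=0$.

**Definition 1.** A *slice* is a matrix of distinct cells. A distribution *satisfies* the slice if the corresponding matrix $(\theta_{ij})$ of probabilities has rank at most one. The *projection* onto the slice replaces $\theta_{ij}$ by $\theta_{i+}\theta_{+j}/\theta_{++}$ and leaves all other cells unchanged. A *square* is a $2\times2$ submatrix of a slice. Its *move* is the vector equal to $1$ on one diagonal, $-1$ on the other and $0$ elsewhere.

If $A,B,C$ partition $\Delta$, then $X_A\perp X_B\mid X_C=x_C$ is a slice restriction with rows $x_A$ and columns $x_B$.

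**Lemma 1.** *Every SGM is the set of distributions satisfying a finite family of slices.*

*Proof.* Each edge of a junction tree of $G$, with separator $C$, divides the remaining nodes into sets $A$ and $B$. Include the slices $X_A\perp X_B\mid X_C=x_C$ for all $x_C$. Markov distributions satisfy them.

Now project a distribution $P$ onto these slices, one tree edge at a time. Deleting the edges treated so far splits the tree into components. The current table is the product of the margins of $P$ on these components, divided by its margins on the deleted separators. This follows by induction, since the margin on one side of the next edge is found by summing out the other side, leaves first. In the end we obtain the usual graph projection
$$\prod_{C\in\mathcal C(G)}P(x_C)\Big/\prod_{C\in\mathcal S(G)}P(x_C), \tag{1}$$
where $\mathcal C(G)$ and $\mathcal S(G)$ are the maximal cliques and the separators. In particular, a distribution satisfying these slices is Markov.

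Next consider a statement $X_\delta\perp X_\gamma\mid X_L=x_L$. Deleting $L$ and the edge $\{\delta,\gamma\}$ disconnects $\delta$ from $\gamma$, since a shortest remaining path would close a chordless cycle of length at least four. Let $A$ be the component of $\delta$, and let $B=\Delta\setminus(A\cup L)$. For fixed $x_L$, a Markov distribution has the form $f(x_\delta,x_\gamma)g(x_A)h(x_B)$. Hence
$$P(x_A,x_B,x_L)=P(x_\delta,x_\gamma,x_L)\,\frac{g(x_A)}{g_+(x_\delta)}\,\frac{h(x_B)}{h_+(x_\gamma)}, \tag{2}$$
where $g_+$ and $h_+$ are the margins of $g$ and $h$. The statement is therefore equivalent to the slice $X_A\perp X_B\mid X_L=x_L$, which we include. ∎

Nyman et al. (2014b) combine (1) with the smaller slices $X_\delta\perp X_\gamma\mid X_L=x_L,X_\Omega=x_\Omega$, where $\Omega$ contains all other nodes. These are submatrices of the slices above. By (2), the two families admit the same positive distributions.

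With zeros they differ. Let $G$ have maximal cliques $\{1,2,3\}$ and $\{2,4\}$, impose $X_2\perp X_3\mid X_1=1$, and observe $(1,0,0,0)$ and $(1,1,1,1)$ once each. This table is fixed by (1) and by all the smaller projections, yet it violates the imposed independence. The slices of Lemma 1 remove this defect.

## 3 Slices and the maximum likelihood estimate

Fix any finite family of slices and an observed distribution $P_0$. Let $n\ge2$ be an integer, such as the sample size, for which every positive entry of $P_0$ is at least $1/n$. We write $H$ for entropy, $D$ for the Kullback–Leibler divergence and $\|\cdot\|$ for the $\ell_1$ norm. Pinsker's inequality reads $D(P,Q)\ge\|P-Q\|^2/2$. Logarithms of tables, and inequalities such as $P\ge\mu$, are taken entrywise on the support.

Let $V$ be spanned by moves of squares lying in the support of a distribution $P$. Denote by $E_VP$ the distribution of maximal entropy in $P+V$. Since $-x\log x$ has infinite slope at zero, $E_VP$ has the same support as $P$, and it is characterized within $P+V$ by $\log E_VP\perp V$. Consequently
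$$D(Q,E_VP)=H(E_VP)-H(Q)\qquad\text{for all distributions }Q\in P+V. \tag{3}$$
A slice projection that leaves the support unchanged has the form $E_V$, because matrices with zero margins are spanned by moves. Put $b=M2^M$.

**Lemma 2.** *If $P\ge\mu$, then $E_VP\ge\mu^b$. If $P$ and $P'$ have the same support and $E_VP,E_VP'\ge\eta$, then $\|E_VP-E_VP'\|\le\|P-P'\|/\eta$.*

*Proof.* Let $Q=E_VP$ and suppose that $Q(x)<\mu$. Every vector in a subspace is a sum of vectors of minimal support in that subspace which agree with it in sign (Rockafellar, 1969). Applied to $Q-P$, this gives a vector $g\in V$ of minimal support with $g(x)<0$, and with $g(y)>0$ only where $Q(y)>P(y)$.

By Cramer's rule, $g$ can be scaled so that its entries are, up to sign, minors of a matrix whose columns are moves. By Hadamard's inequality they are then integers of size at most $2^M$. Since $g\cdot\log Q=0$,
$$-\log Q(x)\le-\sum_{g(y)>0}g(y)\log Q(y)\le b\log(1/\mu).$$

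For the second claim let $Q'=E_VP'$. Pinsker's inequality and orthogonality give
$$\|Q-Q'\|^2\le(Q-Q')\cdot\log(Q/Q')=(P-P')\cdot\log(Q/Q')\le\|P-P'\|\,\|Q-Q'\|/\eta.\qquad∎$$

Call a set of cells *closed* if it meets every slice in a submatrix, possibly empty. Equivalently, it contains every square of which it contains a diagonal. Let $S$ be the smallest closed set containing the support of $P_0$, and let $W$ be spanned by the moves of the squares in $S$.

**Theorem 1.** *The likelihood has a unique maximizer $\hat P$ among the distributions satisfying all slices. It has support $S$, maximizes the entropy in $P_0+W$, and satisfies $\hat P\ge\nu:=n^{-(M+1)b}$.*

*Proof.* If the support of a table is not closed, some square has a positive diagonal and a zero entry. Moving half of the smallest positive probability along its move enlarges the support. Repeating this from $P_0$ gives $P\in P_0+W$ with support $S$ and $P\ge2^{-M}/n$.

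Put $\hat P=E_WP$. It satisfies every slice, and $\hat P\ge\nu$ by Lemma 2. Let $Q$ satisfy the slices and have positive likelihood. Its support is closed and therefore contains $S$, so $\log Q\perp W$. Hence $P_0\cdot\log(\hat P/Q)=D(\hat P,Q)$, which is positive unless $Q=\hat P$. ∎

## 4 Parameter estimation by successive projections

### 4.1 Convergence in an arbitrary order

**Definition 2.** A *sweep* is a finite block of consecutive projections in which every slice occurs at least once.

The first lemma keeps the iterates away from the boundary. It is proved in Appendix A.

**Lemma 3.** *Let $P\ge\mu$, where $\mu\le1/2$. Every table obtained from $P$ by projections that leave the support unchanged is at least $\mu^{K_0}$, where $K_0=25^{5^M}$.*

The second lemma gives a contraction that does not depend on the length of a sweep. Its induction on the span is familiar from unrestricted products of orthogonal projections; see Güntürk and Thao (2019).

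**Lemma 4.** *Let $Q_j=E_{V_j}Q_{j-1}$ for $1\le j\le t$, and suppose that $Q_0,\dots,Q_t\ge\mu$. With $Q^*=E_{V_1+\dots+V_t}Q_0$,*
$$D(Q_t,Q^*)\le\bigl(1-(\mu/4^M)^{2M}\bigr)D(Q_0,Q^*).$$

*Proof.* By (3), the decrease in divergence equals $\Gamma=H(Q_t)-H(Q_0)$, and every step has length at most $\sqrt{2\Gamma}$. Put $U_j=V_1+\dots+V_j$ and
$$\tau_j=\max\{v\cdot\log Q_0: v\in U_j,\ \|v\|\le1\},\qquad\tau_0=0.$$
For a distribution $Q\in Q_0+U_j$,
$$H(Q)-H(Q_0)=-(Q-Q_0)\cdot\log Q_0-D(Q,Q_0)\le\tau_j\|Q-Q_0\|-\tfrac12\|Q-Q_0\|^2.$$
It follows that $\|Q_j-Q_0\|\le2\tau_j$ and $D(Q_0,Q^*)\le\tau_t^2/2$.

A move $w\in V_i$ with $i\le j$ is orthogonal to $\log Q_i$. Thus
$$|w\cdot\log Q_0|\le\|Q_i-Q_0\|/\mu\le(2\tau_{j-1}+\sqrt{2\Gamma})/\mu.$$
Choose a basis of $U_j$ among these moves. By Cramer's rule and Hadamard's inequality, a vector $v\in U_j$ with $\|v\|\le1$ has coefficients of size at most $2^{M-1}$. Since $3M2^{M-1}\le4^M$, we get
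$$\tau_j\le(4^M/\mu)\max(\tau_{j-1},\sqrt{2\Gamma}).$$
The number $\tau_j$ changes only when $\dim U_j$ increases. Therefore $\tau_t\le(4^M/\mu)^M\sqrt{2\Gamma}$, and $D(Q_0,Q^*)\le(4^M/\mu)^{2M}\Gamma$. ∎

The two lemmas yield the main theorem. Put $K=2^{2^{4M}}$ and $\kappa=2^{3M}$.

**Theorem 2.** *Project $P_0$ onto the slices in any order. Every iterate $P_t$ that follows $s\ge n^K$ complete sweeps satisfies*
$$\tfrac12\|P_t-\hat P\|^2\le D(P_t,\hat P)\le\exp\bigl(-(s-n^K)/n^\kappa\bigr).$$

*Proof.* A projection enlarges the support within its slice to the smallest submatrix containing it. The supports therefore increase within $S$, and all iterates lie in $P_0+W$. A support that survives a whole sweep unchanged is closed, so it equals $S$ after at most $M$ sweeps.

At most $M-1$ projections change the support, and each of them turns a lower bound $\mu$ into $\mu^2$. Applying Lemma 3 between these projections shows that every iterate is at least $\mu=n^{-(2K_0)^M}$. Since $(2K_0)^M\le2^{M5^{M+1}}$ and $M\ge4$, we have $(\mu/4^M)^{2M}\ge n^{-K/2}$.

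By (3), $D(P_t,\hat P)$ is nonincreasing and at most $\log M$ after the first $M$ sweeps. By Lemma 4, after $n^K$ sweeps it is at most
$$\exp\bigl(-(n^K-M)n^{-K/2}\bigr)\log M\le\nu^2/2.$$
From then on $\|P_t-\hat P\|\le\nu$, so $P_t\ge\nu/2$. Apply Lemma 4 again with this bound. As $2M((M+1)b+2M+1)\le\kappa$, each further sweep multiplies the divergence by at most $1-n^{-\kappa}$. ∎

With the slices of Lemma 1, the limit is the ML estimate in the SGM for every table. The theorem also applies to the original algorithm of Nyman et al. (2014b), in which each cycle is a sweep. If its limit is positive, as it is for every positive table, then the limit belongs to the SGM and is the ML estimate there. This proves their Theorem 4 for such tables and adds a rate.

### 4.2 A nested order

A slice is satisfied exactly when all its squares are, so we may project onto single squares. A suitable order of these projections makes the first exponent in Theorem 2 singly exponential.

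**Algorithm 1.** Nested projections.

1. While some square has a positive diagonal and a zero entry, project onto it.
2. Choose squares in $S$ whose moves $w_1,\dots,w_r$ form a basis of $W$, and let $\Pi_1,\dots,\Pi_r$ be their projections. Put $a=2^{8M}$, $N_r=n^\kappa$ and $N_{i-1}=N_i^a$.
3. Let $T_0$ do nothing. Let $T_i$ run $T_{i-1}$, and then repeat $N_i^{a/2}$ times the pair $\Pi_i,T_{i-1}$. Run $T_r$.
4. Cycle through $\Pi_1,\dots,\Pi_r$.

**Theorem 3.** *For $0<\epsilon<1$, Algorithm 1 attains $D(P_t,\hat P)\le\epsilon$ within $n^{2^{8M^2}}+Mn^\kappa\log(1/\epsilon)$ projections.*

*Proof.* Step 1 takes at most $M$ projections. It leaves a table with support $S$ that is at least $n^{-2^M}\ge1/N_r$. Write $E_i$ for $E_V$ with $V=\operatorname{span}(w_1,\dots,w_i)$. We prove by induction that, for tables with support $S$,
$$P\ge1/N_i\quad\Longrightarrow\quad\|T_iP-E_iP\|\le e^{-N_i}. \tag{4}$$
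The case $i=0$ is trivial. Let $N=N_i$, and first consider the exact sequence
$$R_0=E_{i-1}P,\qquad R_{t+1}=E_{i-1}\Pi_iR_t.$$

Let $\sigma_t$ and $\sigma^*$ be the coefficients of $w_i$ in $R_t-P$ and $E_iP-P$. The maximal entropy attainable with coefficient $\sigma$ is a strictly concave function $f(\sigma)$, maximized at $\sigma^*$. Moreover, $f(\sigma_t)=H(R_t)$ is nondecreasing.

Hence each $\sigma_t$ on the same side of $\sigma^*$ as $\sigma_0=0$ lies between $0$ and $\sigma^*$. For such $t$, the table $R_t$ is the image under $E_{i-1}$ of a convex combination of $P$ and $E_iP$. Two applications of Lemma 2 give $R_t\ge N^{-b^2}$. If $t'$ is the first index on the other side, then $\Pi_iR_{t'-1}\ge N^{-2b^2}$. All $\sigma_t$ on that side lie between $\sigma^*$ and $\sigma_{t'}$, so the same argument gives $R_t\ge N^{-2b^3}$.

Thus all $R_t$ and $\Pi_iR_t$ are at least $N^{-g}$, where $g=4b^3\le2^{5M}$. By Lemma 4, each repetition multiplies $D(R_t,E_iP)$ by at most $1-N^{-4gM}$. Since $4gM\le a/4$, the last $R_t$ is within $e^{-N}/2$ of $E_iP$.

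Let $\eta_t$ be the distance from $R_t$ to the table actually computed, so that $\eta_0\le e^{-N^a}$. A table within $N^{-g}$ of an exact iterate is at least $N^{-2g}\ge1/N_{i-1}$. On such tables the induction hypothesis applies, and by Lemma 2 both $\Pi_i$ and $E_{i-1}$ have Lipschitz constant $\Lambda=N^{2gb}$. As long as $\Lambda\eta_t\le N^{-g}$, we therefore have $\eta_{t+1}\le\Lambda^2\eta_t+e^{-N^a}$. Since $2gb\le a/16$, induction on $t$ gives
$$\eta_t\le\Lambda^{2t+2}e^{-N^a}\le e^{-N^a/2}\qquad(t\le N^{a/2}).$$
This proves (4).

The procedure $T_r$ uses at most $\prod_i(1+N_i^{a/2})\le N_0^2\le n^{2\kappa a^{M-1}}$ projections. By (4) and $\nu\ge1/N_r$, its output $P$ satisfies $D(P,\hat P)\le\|P-\hat P\|^2/\nu\le\nu^2/2$. As in Theorem 2, every cycle of Step 4 then multiplies the divergence by at most $1-n^{-\kappa}$. Adding the counts proves the theorem. ∎

## 5 Lower bounds for SGMs

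Consider $d$ binary variables with a complete underlying graph, so that $M=2^d$. The graph projection is then the identity. Each statement of an SG is a single square, namely a two-dimensional face of $\{0,1\}^d$, and every collection of such faces defines an SG. Our projections coincide here with those of Nyman et al. (2014b). Below, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

**Theorem 4.** *Let $d\ge6$ and $J=2^{M/32-1}$. There is an SG, and there are datasets of arbitrarily large size $n$ with a positive ML estimate, such that:*

*(a) For every order of projections, $\|P_t-\hat P\|\ge c$ whenever $t\le cn^J$.*

*(b) For some sequence of sweeps, $D(P_t,\hat P)\ge c\exp(-Cs/n^J)$ at the end of sweep $s$, for all $s$.*

*Proof.* The model forces all progress to pass through two cells whose probability is made small by repeated squaring.

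*The model.* Let $v_0,\dots,v_k$ be a Hamiltonian path in the cube of the first $d-5$ coordinates, so that $k=M/32-1$ is odd. Let $e,f_0,f_1,g_0,g_1$ be the other five unit vectors. For $j<k$, with $f=f_{j\bmod2}$ and $g=g_{j\bmod2}$, put
$$(x_{j,1},\dots,x_{j,5})=(v_j,\ v_j+g,\ v_{j+1}+g,\ v_{j+1}+g+f,\ v_{j+1}+f).$$
Also put $y=x_{k,1}=v_k$ and $y'=v_k+f_1$. These distinct cells are called *light*, and all others *heavy*. Impose the following squares:

- For $j<k$ and $i\le4$, the square on $x_{j,i},x_{j,i+1}$ and their translates by $e$. It *feeds* $x_{j,i+1}$.
- For $j<k$, the square with diagonal $x_{j,1},x_{j,5}$. It feeds $x_{j+1,1}$, and its fourth cell is heavy.
- Two *gates*, consisting of $y,y'$ and their translates by $e$ and by $g_1$, respectively.

The four heavy cells of the gates occur in no other square. They form a $2\times2$ table $Z$ with one row for each gate. Give $x_{0,1}$ the count $1$ and the other light cells the count $0$. Give one cell of $Z$ the count $2m$ and every other heavy cell the count $m$, where $m$ is large. Then $S$ contains all cells. The odds ratio of $Z$ is $2^{\pm1}$ under $P_0$ and $1$ under $\hat P$.

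*Bounds along any order.* Put $\lambda_{0,1}=1/n$. For the other indices, let $\lambda_{j,i}$ be the net probability that has entered $x_{j,i}$ through the square feeding it. At all times, for $j<k$ and $2\le i\le4$,
$$\begin{aligned}
\lambda_{j,1}&=P(x_{j,1})+\lambda_{j,2}+\lambda_{j+1,1},&\quad\lambda_{j,i}&=P(x_{j,i})+\lambda_{j,i+1},\\
\lambda_{j,5}&=P(x_{j,5})+\lambda_{j+1,1},&\lambda_{k,1}&=P(y)+P(y').
\end{aligned}$$
All the $\lambda_{j,i}$ therefore lie in $[0,1/n]$. So the cells outside $Z$, and the margins of $Z$, change by only $O(1/n)$. Up to this error and a common factor, $Z$ has entries $1+\sigma,1-\sigma,1-\sigma,2+\sigma$ with $|\sigma|\le1$. The entropy is smaller at $\sigma=\pm1$ than at the initial value $\sigma=0$. Since projections never decrease entropy, all heavy cells remain at least $c$.

Fix a time horizon. Let $\Lambda_{j,i}$ be the maximum of $\lambda_{j,i}$, let $p_{j,i}$ be the probability of $x_{j,i}$ when this maximum is first attained, and put $A_j=\Lambda_{j,1}$. For $j\ge1$, either $p_{j,i}=0$ or the feeding square is satisfied at that moment. Hence $p_{j,1}\le CA_{j-1}^2$, and for $1\le j<k$ and $i\le4$,
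$$\Lambda_{j,i+1}+cp_{j,i+1}\le\Lambda_{j,i}\le p_{j,i}+\Lambda_{j,i+1}+A_{j+1}.$$
In particular $cp_{j,i+1}\le p_{j,i}+A_{j+1}$. Together with $\Lambda_{j,5}\le p_{j,5}+A_{j+1}$, this gives
$$A_j\le C(A_{j-1}^2+A_{j+1}).$$
If $\Lambda'$ is the maximum of $P(y')$, then likewise $(1+c)\Lambda'\le A_k\le p_{k,1}+\Lambda'$, so $A_k\le CA_{k-1}^2$. Since all $A_j\le1/n$, downward induction absorbs the term $A_{j+1}$ for large $n$ and yields $A_j\le CA_{j-1}^2$. Thus, at all times,
$$P(y)+P(y')\le Cn^{-J}.$$
Each projection changes $Z$ by at most $Cn^{-J}$, which proves (a).

*The asymptotic rate.* For $i=1,2$, a phase of type $i$ cycles through the feeding squares and gate $i$. Let $V_i$ be the span of their moves. By Theorem 2 an unending phase converges, and the table becomes positive in the first phase. The function $\Psi_i(P)=H(E_{V_i}P)-H(P)$ is continuous on positive tables by Lemma 2.

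Let $R$ be the limit of a phase of type 1, and let $w$ be the move of gate 2 with $w(y')=1$. Since $R$ satisfies gate 1, the number $\theta=w\cdot\log R$ is, up to sign, the log odds ratio of $Z$. So $|\theta|\le C$ and $\theta^2\le CD(R,\hat P)$. Let $Q\in R+V_2$, and put $q=Q(y')$ and $\rho=R(y')$. Keeping one nonnegative term of $D(Q,R)=\sum(Q\log(Q/R)-Q+R)$ gives
$$H(Q)-H(R)\le-(q-\rho)\theta-q\log(q/\rho)+q-\rho\le\rho(e^{-\theta}-1+\theta).$$
Hence $\Psi_2(R)\le Cn^{-J}D(R,\hat P)$.

If $R\ne\hat P$, we can therefore end the phase, after at least one full cycle, at a table $P$ with $\Psi_2(P)\le2Cn^{-J}D(P,\hat P)$. By (3), a subsequent phase of type 2 retains the fraction $1-2Cn^{-J}$ of the divergence, even in its limit. The first limit differs from $\hat P$, since one gate alone changes $Z$ by at most $Cn^{-J}$. By symmetry the two types can be alternated indefinitely, and each pair of phases is a sweep. This proves (b). ∎

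Part (b) shows that the best exponent $\kappa$ in Theorem 2 is $2^{\Theta(M)}$. Part (a) also bears on the stopping rule of Nyman et al. (2014b), which tests the total change in one cycle. Among the first $cn^J$ cycles, some cycle gains entropy at most $Cn^{-J}$ and so has total change at most $Cn^{-J/2}$. With any larger tolerance the rule stops at distance at least $c$ from $\hat P$.

The final theorem, proved in Appendix B, shows that $K$ in Theorem 2 cannot be made singly exponential.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. For all large $d$ there is an SG, with positive tables of arbitrarily large sample size $n$, for which some order completes $n^{2^{2^{c_0\sqrt M}}}$ sweeps while $\|P_t-\hat P\|\ge c$.*

## 6 Discussion

Closed-form projections fit every SGM to every table at a geometric rate, and for a fixed model the number of sweeps is polynomial in the sample size. The large exponents describe the worst case and need not reflect typical data. Since $n$ only has to bound the reciprocal of the smallest positive frequency, the rate does not deteriorate with the sample size when the frequencies stay bounded below.

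For the plain cyclic order, our results place the degree of the polynomial between $2^{M/32-1}$ and $2^{2^{4M}}$. We have not determined whether this order behaves like the nested order or like the worst one.

## Appendix A

Proof of Lemma 3.

Following OpenAI (2026), we use a minimum of affine functions whose minimizing slopes approximate the logarithm of the table. Their construction uses compactness and would give an unspecified exponent. We construct the slopes by an explicit recursion.

Let the support have $m\le M$ cells. Put $a_m=5$, $a_{j-1}=a_j^5$ and $h=\mu^{a_0}$. Then $a_0^2\le K_0$ and $h\le1/(4ma_0)$.

*Labels.* We define sequences $r=(r_1,\dots,r_j)$, called labels, with $0=r_0\le r_1\le\dots\le r_j$ and $j\le m$. Each has a tolerance $e(r)$ with $2\le e(r)\le2a_0/a_j$, such that
$$w\in\mathbb Z^j,\ \|w\|\le a_j\quad\Longrightarrow\quad w\cdot r=0\ \text{ or }\ |w\cdot r|\ge a_je(r). \tag{5}$$
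The empty label has tolerance $2$.

Let $r$ have length $j-1$, and write $e=e(r)$ and $a=a_j$. Call a real number $s$ *special* if $w\cdot(r,s)=0$ for some $w\in\mathbb Z^j$ with $\|w\|\le a$ and $w_j\ne0$. The number $r_{j-1}$ is special. If $s\ne s'$ are special, with vectors $w$ and $w'$, then $w_jw'_j(s-s')$ is an integer form in $r$ of norm at most $2a^2$. So (5) gives $|s-s'|\ge a^3e$.

For an integer $i$, let $\rho(i)$ be the special number at distance less than $ae$ from $i$ if there is one, and let $\rho(i)=i$ otherwise. The map $\rho$ is nondecreasing and takes every special value. Its consecutive distinct values differ by at least $1$ and at most $2ae+1\le a_0$.

The extensions of $r$ are the sequences $(r,s)$ in which $s\ge r_{j-1}$ is a value of $\rho$. The tolerance is $2ae$ if $s$ is special and $e$ otherwise. The bound on tolerances is preserved because $2a^2\le a_{j-1}$, and so is (5) when $w_j=0$. When $w_j\ne0$, we have $w\cdot(r,s)=w_j(s-s')$ for a special $s'$. For special $s$ this is zero or has size at least $a^3e$, and for other $s$ it has size at least $ae$. So (5) holds in all cases.

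Let $\beta(r,s)$ be the largest integer mapped to $s$ by $\rho$. All these integers are positive. A label $r$ of length $j\ge1$ has $\beta(r)\le r_j+e(r)$. Repeating the last entry always gives a special value, and tolerances never decrease. Hence every longer label $r'$ beginning with $r$ satisfies
$$\beta(r')\ge r_j+5e(r)-1\ge\beta(r)+1. \tag{6}$$

*The barrier.* For $r$ of length $j-1$, let $s^+$ denote the value of $\rho$ following $s$. Summing over values of $\rho$, put
$$c(r,s)=\sum_{r_{j-1}\le s'<s}(s'^+-s')\,h^{\beta(r,s')}.$$
For a table with entries $p_1\ge\dots\ge p_m>0$, let $T_j=p_j+\dots+p_m$. For a label of length $m$ define
$$F_r(p)=\sum_{j=1}^m\bigl[(r_j-r_{j-1})T_j-c(r_1,\dots,r_j)\bigr]=\sum_jr_jp_j-\sum_jc(r_1,\dots,r_j).$$
Let $F=\min_rF_r$. The minimum exists because the numbers $c(\cdot)$ are bounded and only finitely many labels have $r_m$ below a given bound.

Let $r$ attain the minimum at $p$, and write $p_j=h^{u_j}$. We claim that
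$$|u_j-r_j|\le e(r_1,\dots,r_j). \tag{7}$$
Put $\beta=\beta(r_1,\dots,r_j)$. By (6), the brackets with index above $j$ sum to at least $-2ma_0h^{\beta+1}\ge-h^\beta/2$. Compare $r$ with the label $(r_1,\dots,r_{j-1},r_j^+,\dots,r_j^+)$, for which those brackets vanish. This gives $T_j\ge h^\beta/2$, and hence $u_j\le\beta+1$.

If $r_j>r_{j-1}$, make the same comparison with the value preceding $r_j$, whose largest preimage we call $\beta^-$. This gives $T_j\le2h^{\beta^-}$, and hence $u_j\ge\beta^--1$. Since $\rho(\beta^-+1)=\rho(\beta)=r_j$, (7) follows. If $r_j=r_{j-1}$, the lower bound follows instead by induction from $u_j\ge u_{j-1}$, where $u_0=0$.

If a move $w$ satisfies $w\cdot\log p=0$, then $|w\cdot r|\le4e(r)$ by (7). So $w\cdot r=0$ by (5).

*Conclusion.* Let $Q=E_VP$. Take a minimizing label $r$ at $Q$, and attach its entries to the cells in decreasing order of $Q$. Then $r\perp V$, so $r\cdot Q=r\cdot P$. The rearrangement inequality gives $F(Q)\ge F_r(P)\ge F(P)$.

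For the initial table every bracket is nonnegative, since $T_j\ge\mu\ge h$. Thus $F\ge0$ at all later tables. The label $(0,\dots,0,0^+)$ then shows that their smallest entry is at least $h^{\beta(0,\dots,0)}\ge h^{a_0}\ge\mu^{K_0}$. ∎

## Appendix B

Proof of Theorem 5.

Fix $k\ge2$. Constants in $O(\cdot)$ and $\asymp$ may depend on the model, except in counts written $O(k)$ or $O(k^2)$. In the space with unit vectors $e_*,e_0,\dots,e_k$, put
$$z_*=e_*,\qquad z_0=e_0,\qquad z_j=e_j-3je_0\quad(1\le j\le k).$$
Let $\mathcal W$ consist of the vectors
$$z_j-z_0\ \ (1\le j\le k),\qquad z_k-z_l\ \ (1\le l<k),\qquad z_k-5z_i\ \ (i\in\{*,1,\dots,k-1\}).$$
They span the space, and each has entries of both signs. We first build an SG whose projections simulate steps along these vectors.

*The model.* The *types* are the vectors $te_0$ with $1\le t\le15k$, the first five multiples of the other unit vectors, and the positive and negative parts $w^\pm$ of all $w\in\mathcal W$. There are $O(k)$ types. For each type $y$ that is not a unit vector, fix a decomposition $y=y'+y''$ into types.

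Write a cell as $(\alpha,\alpha',\zeta,\zeta')$, where $\alpha,\alpha'$ are binary strings and $\zeta,\zeta'$ are bits. A *row* is a set $\{(\alpha,\cdot,0,0)\}$, and a *column* is a set $\{(\cdot,\alpha',1,0)\}$. Give each type to all cells of one row.

Group the columns in fours that differ only in the last two bits of $\alpha'$. Each group contains one face with $\alpha=0$. For each decomposition, give types to the columns of one group so that its face has diagonals of types $(y,0)$ and $(y',y'')$, and impose this square. For each $w\in\mathcal W$ do the same with $(w^+,0)$ and $(w^-,0)$. All remaining cells have type $0$, and cells of type $0$ are called heavy.

Finally, whenever two adjacent cells have the same nonzero type, impose the square formed by them and their two neighbors with $\zeta'=1$. Every row is adjacent to every column, so these squares connect all cells of a given nonzero type. The construction needs $O(k^2)$ cells, so for large $d$ we may take $k$ proportional to $\sqrt M$.

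Give each heavy cell the count $m^2$, one cell of type $e_*$ the count $m$, and every other cell the count $1$. Then $n\asymp m^2$. Let $y(x)$ be the type of $x$, and put $u=\sum_xP(x)y(x)$. The square of $w$ changes $u$ by a multiple of $w$. The other squares, called neutral, preserve $u$.

As $n$ grows, $H(P_0)$ tends to the entropy of the uniform distribution on the heavy cells. By compactness, for large $n$ the conditions $H(P)\ge H(P_0)$ and $\|u\|\le c$ force every heavy cell to have probability bounded below. Suppose also that all neutral squares have odds ratios in $[1/2,2]$. Then $P(x)\asymp\xi^{y(x)}$, where $\xi_i$ is the probability of a cell of type $e_i$, and so $u_i\asymp\xi_i$. If the square of $w$ also has its odds ratio in $[1/2,2]$, then
$$u^w=\prod_iu_i^{w_i}\asymp1. \tag{8}$$
Since $\mathcal W$ spans the space, (8) cannot hold for all $w\in\mathcal W$ when $\|u\|$ is sufficiently small. Hence $\|u(\hat P)\|\ge c$. It suffices to complete many sweeps while $\|u\|=o(1)$.

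*Operations.* The *operation* $w$ cycles at least once through the neutral squares and the square of $w$, until all their odds ratios lie in $[1/2,2]$. It terminates by Theorem 2. Since $u$ stays nonnegative on a line parallel to $w$, its norm grows by at most a constant factor. Thus (8) holds at the end.

Write $u=\sum q_iz_i$, so that $q_0=u_0+\sum_{j\ge1}3ju_j$ and $q_i=u_i$ otherwise. Given a small $h$, put $s_*=s_0=1$, $s_j=h^{3j}$ and $\ell_i=q_i/s_i$. Suppose that $h/2\le q_0\le2h$, that $q_*=o(1)$, and that $q_j=O(h^3)$ for $j\ge1$.

After an operation we still have $q_j=O(h^3)$. This follows from (8) if the operation involves $z_0$ or $z_*$, and from nonnegativity otherwise. Therefore $u_0\asymp h$, and (8) gives two rules:

- The operation $z_j-z_l$ changes only $q_j$ and $q_l$, preserves $q_j+q_l$, and ends with $\ell_j\asymp\ell_l$.
- The operation $z_k-5z_i$ changes only $q_k$ and $q_i$, preserves $q_i+5q_k$, and ends with $\ell_k\asymp\ell_i^5$.

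*Transfers.* Put $L_k=4$, $L_j=L_{j+1}^2/2$, $B_k=15$ and $B_j=4B_{j+1}^2$. Then $L_1=2^{1+2^{k-1}}$. Let $\beta_0=(h/2)^{1/L_1}$. Call a state *regular* if $h/2\le q_0\le2h$, $\ell_k\le1$, and $\ell_i\le\beta_0$ for $i\ne k$. The next recursion reuses its auxiliary coordinates in the manner of Bennett's (1989) pebbling strategy.

**Claim.** *Let $h$ be small and $1\le j\le k$. Let $i\in\{*,1,\dots,j-1\}$ and $l\in\{0,\dots,j-1\}$ be distinct. Suppose that $\beta\le\beta_0$, $\beta^{L_j}\ge h/2$ and $\omega\ge s_j$, and that a regular state satisfies*
$$q_i+B_j\omega\le s_i\beta,\qquad q_l-B_j\omega\ge s_l\beta^{L_j}.$$
*Then finitely many operations, passing through regular states, lower $q_l$ by an amount in $[\omega,B_j\omega]$ and change $q_i$ by at most $B_j\omega$. The rest of $q_*,q_0,\dots,q_{j-1}$ are unchanged.*

For $j=k$, alternate $z_k-5z_i$ and $z_k-z_l$ until $q_l$ has fallen by at least $\omega$. Both preserve $q_i+5q_k+5q_l$. So $q_i$ exceeds its initial value by at most $15\omega$, and the first operation ends with $\ell_k=O(\beta^5)$. The second ends with $\ell_l\le\beta_0+h^3$, and hence with $\ell_k\le1$. It therefore lowers $q_l$ by at most $s_k$, so the total fall is at most $2\omega$ and $\ell_k\asymp\ell_l\ge\beta^4$. Each pair thus lowers $q_l$ by at least $c\beta^4s_k$, and the process terminates as required.

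For $j<k$, put $\beta'=\beta^{L_{j+1}/2}$, $\xi=s_j\beta'$ and $\omega'=\xi/(4B_{j+1})$. Then $s_{j+1}\le\omega'\le s_j$. Repeatedly apply the claim at level $j+1$, with amount $\omega'$, as follows:

- If $q_j>\xi/2$, use the indices $(i,j)$ and the parameter $\beta$. This is allowed because $q_j-\xi/4\ge s_j\beta'^2$.
- Otherwise use $(j,l)$ and $\beta'$. This is allowed because $q_j+\xi/4\le s_j\beta'$ and $\beta'^{L_{j+1}}=\beta^{L_j}$.

Stop after $\lceil\omega/\omega'\rceil$ calls of the second kind. Together they lower $q_l$ by between $\omega$ and $2B_{j+1}\omega$, and raise $q_j$ by at most $2B_{j+1}\omega$. Each call of the first kind lowers $q_j$ by at least $\omega'$, and initially $q_j\le\omega$. So there are at most $3B_{j+1}\omega/\omega'$ such calls, and they change $q_i$ by at most $3B_{j+1}^2\omega$. The margin $B_j\omega$ therefore secures the hypotheses on $q_i$ and $q_l$ in every call. This proves the claim.

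*The order.* Initially $q_*\asymp n^{-1/2}$ and $q_0+\dots+q_k\asymp1/n$. Applying all operations $z_j-z_0$ gives $q_0\asymp1/n$ and $q_j=O(n^{-4})$ for $j\ge1$, by (8).

Now proceed in stages. Let $h$ be the current value of $q_0$, and apply every operation once, beginning with the $z_j-z_0$. This is a sweep. It changes $q_0$ and $q_*$ by $O(h^3)$, and leaves $\ell_k\le1$ and $\ell_j=O(h)$ for $1\le j<k$. Complete the stage by applying the claim with $j=1$, $i=*$, $l=0$, $\beta=\beta_0$ and $\omega=h^2$. This is possible whenever $q_*+B_1h^2\le\beta_0$.

A stage lowers $q_0$ by an amount $\asymp h^2$ and changes $q_*$ by $O(h^2)$. Hence $q_*=O(n^{-1/2})$ throughout, and the stages can continue while $h\ge n^{-L_1/3}$. Each stage increases $1/h$ by $O(1)$, so at least $cn^{L_1/3}$ sweeps are completed with $\|u\|=o(1)$. Since $L_1=2^{1+2^{k-1}}$ and $k$ is proportional to $\sqrt M$, the theorem follows. ∎
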